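\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\notto}{\not\rightarrow}

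\begin{document}

\title{Adversarial bandits with time-varying graph feedback:\\ from independence numbers to ordered independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial bandits with $K$ actions, where the side observations in round $t$ are given by a directed graph $G_t$ with self-loops. Up to logarithmic factors, the best known regret bound is $\sqrt{\sum_t\alpha(G_t)}$, where $\alpha$ is the independence number. It is tight for long constant sequences, and Alon, Cesa-Bianchi, Gentile and Mansour (2013) asked for a characterization that covers arbitrary sequences. We determine the minimax regret of every sequence $\bG=(G_1,\dots,G_T)$, at every horizon, up to a factor $O(\log^2K)$. For $T\ge K^4$ it is $\widetilde\Theta(\sqrt{\beta(\bG)})$, where $\beta(\bG)$ is the largest total size of a family of independent sets, one per round, in which later sets do not observe earlier ones. This quantity adapts the ordered independent sets that Wen, Han and Zhou introduced for contextual bandits. A single policy attains this rate on all such sequences while seeing each graph only after it acts. As consequences, the classical bound can be loose by a factor $\widetilde\Theta(\sqrt K)$, and playing the same graphs in reverse order can change the minimax regret by a factor $\widetilde\Omega(K^{1/4})$.
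\end{abstract}

\section{Introduction}

In many sequential decision problems, taking one action also tells the learner how certain other actions would have performed. Feedback graphs \cite{MS11} model this by an edge from $a$ to $i$ whenever playing $a$ reveals the loss of $i$. The complete graph gives prediction with expert advice, and the graph with only self-loops gives the multi-armed bandit. For a fixed graph $G$ and a long horizon $T$, the minimax regret is $\sqrt{\alpha(G)T}$ up to logarithmic factors, where $\alpha(G)$ is the independence number \cite{ACDK15,ACG17}.

From the start, the model has allowed the graph to change between rounds. For instance, which advertisements are informative about each other depends on the current user. For a sequence $G_1,\dots,G_T$, several algorithms achieve regret $\sqrt{\sum_t\alpha(G_t)}$ up to logarithmic factors \cite{MS11,ACGM13,KNVM14,EECC23}. The matching lower bounds, however, use constant or specially constructed sequences. Alon et al.\ \cite{ACGM13,ACG17} asked for a characterization that applies to arbitrary sequences, in terms of their independence numbers or some variant of them. They asked this both for the \emph{informed} setting, where $G_t$ is shown before the learner acts, and for the \emph{uninformed} setting, where it is shown afterwards.

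The obstacle is that one comparator has to serve for all rounds. For a fixed graph, the adversary hides the best action in an independent set and gives loss $1$ to every other action. If the independent set moves, this recipe ruins the actions that are needed later. Those actions must be kept cheap, and then the learner may use them as free observers.

We resolve the question with an idea that Wen, Han and Zhou \cite{WHZ24} developed for a different problem, stochastic contextual bandits with one fixed graph. They showed that the difficulties of several independent sets add up as soon as the sets can be ordered with no edges in one direction. Edges in the other direction do no harm. We show that a one-directional condition of this kind also determines which rounds of a graph sequence can be made hard together.

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$. There are $K\ge2$ actions, and $\kappa=\log(8K)$, with natural logarithms. All graphs are directed graphs on $[K]$ containing every self-loop; a graph is undirected if its edge set is symmetric. We write $a\to_t i$ if $(a,i)$ is an edge of $G_t$, and put $\Nin_t(i)=\{a:a\to_t i\}$ and $\Nout_t(a)=\{i:a\to_t i\}$. A set is independent if no edge joins two distinct members, and $\alpha(G)$ is the largest size of such a set.

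For $x\in\mathbb R_+^K$ and $A\subseteq[K]$, let $x(A)=\sum_{i\in A}x(i)$ and $|x|=x([K])$. We use $\TV$ for the total variation distance, $\KL$ for the Kullback--Leibler divergence, and $\Hel^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$ for the squared Hellinger distance, so that $\TV\le\Hel$. The symbols $O,\Omega$ hide absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log K$, but no dependence on $T$.

\subsection{Our results}

An oblivious adversary fixes graphs $\bG=(G_1,\dots,G_T)$ and losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner chooses $a_t\in[K]$, suffers $\ell_t(a_t)$, and observes $\ell_t(i)$ for all $i\in\Nout_t(a_t)$. The regret of a policy $\pi$ on $\bG$ and the minimax regret of $\bG$ are
\begin{equation}\label{eq:minimax}
\reg(\pi;\bG)=\sup_{\ell_1,\dots,\ell_T}\ \max_{i\in[K]}\ \bE\left[\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big)\right],
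\qquad \reg^\star(\bG)=\inf_\pi\reg(\pi;\bG).
\end{equation}
The infimum includes policies designed for $\bG$. Thus $\reg^\star(\bG)$ is the regret of the best learner who knows all the graphs in advance, and it is a lower bound in both the informed and the uninformed setting.

\begin{definition}[Ordered family]\label{def:family}
A sequence $\bI=(I_1,\dots,I_T)$ of subsets of $[K]$ is an ordered family for $\bG$ if
\begin{equation}\label{eq:ordered}
j\notto_t i\qquad\text{whenever } t\le t',\ i\in I_t,\ j\in I_{t'},\ i\ne j .
\end{equation}
Its size, support and congestion are, respectively,
\[
s(\bI)=\sum_{t=1}^T|I_t|,\qquad n(\bI)=\Big|\bigcup_{t=1}^T I_t\Big|,\qquad m(\bI)=\max_{t\in[T],\,a\in[K]}|\Nout_t(a)\cap I_t| .
\]
\end{definition}

The sets may overlap or be empty. Taking $t'=t$ shows that $I_t$ is independent in $G_t$. With maxima over ordered families of positive size, define
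\begin{equation}\label{eq:beta}
\beta(\bG)=\max_{\bI}s(\bI),\qquad
\gamma(\bG)=\max_{\bI}\ \min\left\{\sqrt{s(\bI)},\ \frac{s(\bI)}{n(\bI)\,m(\bI)}\right\}.
\end{equation}
The family $I_t\equiv\{1\}$ is always ordered, and every family has $n(\bI)m(\bI)\le K^2$. Hence
\begin{equation}\label{eq:basic}
T\le\gamma(\bG)^2\le\beta(\bG)\le\sum_{t=1}^T\alpha(G_t),
\qquad\text{and}\qquad \gamma(\bG)^2=\beta(\bG)\ \text{ if }\ \beta(\bG)\ge K^4 .
\end{equation}
For a constant sequence, $\beta(\bG)=\alpha(G)T$. We begin with a lower bound that holds for every sequence.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Every sequence $\bG$ satisfies $\reg^\star(\bG)\ge\gamma(\bG)/80$. In particular, $\reg^\star(\bG)\ge\sqrt{\beta(\bG)}/80$ when $T\ge K^4$.
\end{theorem}

For long horizons, this is matched by a learner with no advance knowledge of the graphs.

\begin{theorem}[Upper bound in the uninformed setting]\label{thm:uninformed}
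There is an uninformed policy $\pi$, depending only on $K$, such that every sequence $\bG$ of any length satisfies
\[
\reg(\pi;\bG)=O\left(\big(\sqrt{\beta(\bG)}+K\big)\log^{3/2}K\right).
\]
\end{theorem}

\begin{corollary}[Long horizons]\label{cor:long}
If $T\ge K^4$, then $\reg^\star(\bG)=\widetilde\Theta(\sqrt{\beta(\bG)})$, and one uninformed policy attains this rate on all such sequences.
\end{corollary}

For shorter horizons it can pay to play a bad action only for what it reveals, even when the graph is fixed \cite{KC23}. The second term in the definition of $\gamma(\bG)$ accounts for this.

\begin{theorem}[Upper bound in the informed setting]\label{thm:informed}
There is an informed policy $\pi$, depending only on $K$, such that every sequence $\bG$ of any length satisfies $\reg(\pi;\bG)=O(\gamma(\bG)\log^2K)$. Consequently, $\reg^\star(\bG)=\widetilde\Theta(\gamma(\bG))$ for all $K$, $T$ and $\bG$.
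\end{theorem}

So knowing the future graphs is never worth more than a factor $O(\log^2K)$. Knowing the current graph can be worth more: Section~\ref{sec:gap} shows that no uninformed policy satisfies Theorem~\ref{thm:informed}. Both of our policies come from solving finite zero-sum games, and we do not claim that they are computationally efficient.

The characterization also shows that the independence numbers themselves cannot answer the question, and neither can any quantity that ignores the order of the rounds.

\begin{corollary}[Separations]\label{cor:sep}
Let $K$ be a power of $4$, and let $T\ge K^4$ be a multiple of $(K-1)\sqrt K$.
\begin{enumerate}
\item There are two sequences whose graphs are all isomorphic to the same undirected graph, of independence number $K/2$, and whose minimax regrets are $\Omega(\sqrt{KT})$ and $\widetilde O(\sqrt T)$.
\item There are undirected graphs with $\reg^\star(G_1,\dots,G_T)=\Omega(K^{1/4}\sqrt T)$ and $\reg^\star(G_T,\dots,G_1)=\widetilde O(\sqrt T)$.
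\end{enumerate}
\end{corollary}

On the easy sequence in the first part, the bound $\sqrt{\sum_t\alpha(G_t)}$ is the bandit rate, whereas Theorem~\ref{thm:uninformed} gives the full-information rate up to logarithmic factors.

\subsection{Related work}

Mannor and Shamir \cite{MS11} obtained the rate $\sqrt{\sum_t\alpha(G_t)}$ for undirected graphs in the informed setting. It was extended to directed graphs in \cite{ACGM13}, and to directed graphs in the uninformed setting in \cite{KNVM14,ACDK15}; see \cite{LTZZ23} for high-probability bounds. Eldowa et al.\ \cite{EECC23} sharpened the logarithmic factor for undirected sequences. They also constructed sequences with $\alpha(G_t)=\alpha\ge2$ that force regret $\Omega(\sqrt{\alpha T\log_\alpha K})$. These results describe the worst sequence with given independence numbers, while ours describe each sequence. On undirected sequences with $\beta(\bG)$ of order $\sum_t\alpha(G_t)$, their upper bound has a smaller logarithmic factor than ours.

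Koc\'ak and Carpentier \cite{KC23} characterized the regret of a fixed graph at all horizons, and Theorem~\ref{thm:informed} extends that line of work to sequences. Our congestion parameter resembles the packing condition of Chen et al.\ \cite{CHLZ21}, who used the duality between domination and packing for a fixed weakly observable graph. Graphs drawn i.i.d.\ are studied in \cite{EFHC22}, and graphs that are never fully revealed in \cite{CHK16}. Temporal feedback graphs \cite{GS24} are a different model, whose vertices are rounds. The effect of reversing the edges of such a graph is examined in \cite{Dir26}.

Our starting point is the quantity $\beta_M(G)$ of Wen, Han and Zhou \cite{WHZ24}. It is the largest total size of $M$ disjoint independent sets of $G$ with no edge from an earlier set to a later one. Listed backwards, these are exactly the ordered families of disjoint sets for the constant sequence of length $M$. We take three things from their work: the one-directional condition, the method of charging outside exploration to the regret in the lower bound, and the plan of bounding a sequential game by extracting an ordered family from its play. Their algorithms eliminate actions using stationary rewards and do not apply to adversarial losses.

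Our upper bounds instead use the information-theoretic analysis of Thompson sampling \cite{RV16}, which was applied to feedback graphs in \cite{TDD17,LZS18}. The passage to adversarial losses by minimax duality follows \cite{BDKP15,LS19}, and the use of a Tsallis potential to avoid factors of $\log T$ follows \cite{LS19,ZL19}. The existing analyses for feedback graphs bound the information ratio separately in each round, which leads to $\alpha(G_t)$. The new step here is Lemma~\ref{lem:game}, which controls all rounds together by using the martingale property of the posterior.

\section{Hard instance and the regret lower bound}\label{sec:lower}

This section describes the construction behind Theorem~\ref{thm:lower}. The full proof is in Appendix~\ref{app:lower}.

Fix an ordered family with size $s$, support $n$ and congestion $m$, and a target regret $R$. Say that action $i$ is \emph{tested} in round $t$ if $i\in I_t$, and is \emph{alive} until its last test. If $i$ is tested $N_i$ times, give it the gap $\varepsilon_i=R/N_i$. In the reference environment, a tested action has mean loss $\frac12+\varepsilon_i$, any other alive action has mean loss $\frac12$, and the remaining actions have loss $1$. In the alternative environment for $i$, its mean loss during its tests is $\frac12-\varepsilon_i$. A learner who confuses the two has regret $\Omega(R)$ in one of them.

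By \eqref{eq:ordered}, the only alive action that observes a tested action is that action itself. Recognizing the alternative for $i$ in this way takes about $\varepsilon_i^{-2}$ plays and costs about $1/\varepsilon_i=N_i/R$. The total over all $i$ is $s/R$, which exceeds $R$ when $R\ll\sqrt s$. The learner may also pay a constant to play an action that is not alive, and see up to $m$ tested actions at once. This is no cheaper as long as $m\varepsilon_i\lesssim1$. Since a typical $N_i$ is at least of order $s/n$, that condition reads $R\lesssim s/(nm)$. These are the two terms in \eqref{eq:beta}.

The forbidden direction is opposite to the one in \cite{WHZ24}. With stationary rewards, information carries forward in time, so early sets must not observe late ones. With adversarial losses, observing an action before its tests reveals nothing. What matters is that late actions are still cheap in early rounds, while early actions can be made expensive once their tests are over.

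\section{Algorithms achieving the regret upper bounds}\label{sec:upper}

By minimax duality it suffices to do well against a known prior. The learner then has a posterior distribution of the comparator, and a round is costly when much of its mass lies on actions that are unlikely to be observed. Section~\ref{sec:game} bounds the total of this mass over time. Sections~\ref{sec:uninformed} and \ref{sec:informed} turn the bound into policies. All proofs are in Appendix~\ref{app:upper}.

\subsection{A martingale game on graphs}\label{sec:game}

The following game involves no losses. The adversary chooses the graphs and moves a distribution over the actions, subject only to its moves being fair.

\begin{definition}[Martingale game]\label{def:game}
A play at level $\theta\in(0,1]$ consists of a filtration $(\calH_t)_{t\ge1}$ on a finite probability space and of:
\begin{enumerate}
\item a finite length $\tau$ with $\{\tau\ge t\}\in\calH_t$, and $\calH_t$-measurable graphs $G_t$ for $t\le\tau$;
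\item an $(\calH_t)$-martingale $(p_t)$ of probability vectors on $[K]$, for which we write $Q_t(i)=p_t(\Nin_t(i))$;
\item $\calH_t$-measurable vectors $z_t$ with $0\le z_t(i)\le p_t(i)\indic\{Q_t(i)\le\theta\}$ for $t\le\tau$.
\end{enumerate}
The payoff of the play is $\bE\sum_{t\le\tau}|z_t|$.
\end{definition}

If $p_t$ could move freely, the adversary would put it on a largest independent set of $G_t$ in every round. A martingale can only do as well as an ordered family.

\begin{lemma}[Payoff of the martingale game]\label{lem:game}
Consider a play at level $\theta$, and let $\bG=(G_1,\dots,G_\tau)$.
\begin{enumerate}
\item[(a)] If $\beta(\bG)\le B$ almost surely, the payoff is at most $11\kappa\theta B$.
\item[(b)] If almost surely $\gamma(\bG)\le\Gamma$ and $z_t(\Nout_t(a))\le\theta^2\Gamma$ for all $t\le\tau$ and $a\in[K]$, the payoff is at most $20\kappa\theta\Gamma^2+8\kappa^2\Gamma$.
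\end{enumerate}
\end{lemma}

The proof gives each action a random threshold of order $\kappa\theta$, and calls it alive at time $t$ if its mass reaches the threshold at time $t$ \emph{or later}. The alive sets are nested, so their members that no other alive action observes form an ordered family. By the maximal inequality, a neighborhood of mass at most $\theta$ is unlikely to contain an action that will ever reach its threshold. Looking into the future therefore costs only the factor $\kappa$.

We now connect the game to learning. Let $\calG$ be a finite set of graph sequences, possibly of different lengths. An \emph{instance} consists of a sequence in $\calG$ of some length $\tau$, losses $\ell_1,\dots,\ell_\tau\in\{0,1\}^K$, and a comparator $a^\star\in[K]$. Under a prior on instances, the \emph{Bayes regret} of a policy is $\bE\sum_{t\le\tau}(\ell_t(a_t)-\ell_t(a^\star))$.

\begin{lemma}[Reduction to a known prior]\label{lem:minimax}
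Suppose that for every prior some informed (resp.\ uninformed) policy has Bayes regret at most $V$. Then one informed (resp.\ uninformed) policy $\pi$ has $\reg(\pi;\bG)\le V$ for all $\bG\in\calG$.
\end{lemma}

Fix a prior. Let $\calF_t$ be generated by $\min\{\tau,t\}$ and by the graphs, actions and observed losses of the rounds before $t$. Let $\calH_t$ include in addition $G_t$, if $t\le\tau$. The posteriors before and after seeing the graph are
\[
p_t^-(i)=\bP(a^\star=i\mid\calF_t),\qquad p_t(i)=\bP(a^\star=i\mid\calH_t).
\]
Since $\calF_t\subseteq\calH_t\subseteq\calF_{t+1}$, the sequence $p_1^-,p_1,p_2^-,p_2,\dots$ is a martingale. Our policies draw $a_t$ from an $\calH_t$-measurable distribution $q_t$, using fresh randomness. When $p_t(i)>0$, put
\[
\delta_t(i)=\big|\bE[\ell_t(i)\mid\calH_t]-\bE[\ell_t(i)\mid\calH_t,a^\star=i]\big|;
\]
sums involving $\delta_t(i)$ or $1/Q_t(i)$ range over such $i$ only. Adding and subtracting $\sum_ip_t(i)\bE[\ell_t(i)\mid\calH_t]$ gives, for $t\le\tau$,
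\begin{equation}\label{eq:oneround}
\bE[\ell_t(a_t)-\ell_t(a^\star)\mid\calH_t]\le\TV(q_t,p_t)+\sum_ip_t(i)\delta_t(i).
\end{equation}

\begin{lemma}[Total information]\label{lem:info}
Let $b=1/\kappa$ and $h_t=\Hel(p_t,p_t^-)$. For any such policy,
\[
\bE\sum_{t\le\tau}\Big(h_t^2+\sum_ip_t(i)^{1-b}\,q_t(\Nin_t(i))\,\delta_t(i)^2\Big)\le2\kappa .
\]
\end{lemma}

\subsection{Learning in the uninformed setting}\label{sec:uninformed}

Here we use Thompson sampling, $q_t=p_t^-$, which does not need $G_t$.

\begin{theorem}[Bayes regret of Thompson sampling]\label{thm:TS}
If $\beta(\bG)\le B$ for all $\bG\in\calG$, then under every prior the Bayes regret of Thompson sampling is at most $20\kappa^{3/2}\sqrt B+8\kappa K$.
\end{theorem}

The first term comes from applying Lemma~\ref{lem:game}(a) at every dyadic level. The second covers the rounds in which the graph itself moves the posterior. Theorem~\ref{thm:uninformed} follows by Lemma~\ref{lem:minimax} and a doubling argument on $B$, which is possible because $\beta$ depends on the graphs alone.

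\subsection{Learning in the informed setting}\label{sec:informed}

An informed learner can add exploration that is tailored to $G_t$. Algorithm~\ref{alg:explore} does this separately at each level $\theta$. Every action observed with probability at most $\theta$ is either given extra observation probability $\theta$, or is left alone at a price proportional to its posterior mass.

\begin{algorithm}[h]
\caption{Thompson sampling with layered exploration}\label{alg:explore}
\textbf{Input:} a prior on instances, and $\Gamma\in\{1,2,4,\dots\}$. Let $\Lambda=\{1,\frac12,\frac14,\dots,\frac1\Gamma\}$.

\For{$t=1,2,\dots$}{
receive $G_t$, and compute $p_t$ and $Q_t(i)=p_t(\Nin_t(i))$\;
\For{$\theta\in\Lambda$}{
let $u_t^\theta$ be a minimizer of the program \eqref{eq:primal}\;
}
set $u_t=\sum_{\theta\in\Lambda}u_t^\theta$, and draw $a_t$ from $q_t=(p_t+u_t)/(1+|u_t|)$\;
}
\end{algorithm}

The program at level $\theta$ is
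\begin{equation}\label{eq:primal}
v_t^\theta=\min_{u\in\mathbb R_+^K}\left\{|u|+\frac1{\theta\Gamma}\sum_{i:\,Q_t(i)\le\theta}p_t(i)\Big(1-\frac{u(\Nin_t(i))}{\theta}\Big)_+\right\}.
\end{equation}
Its dual solutions are exactly the vectors allowed in Lemma~\ref{lem:game}(b), which leads to the following bound.

\begin{theorem}[Bayes regret of Algorithm~\ref{alg:explore}]\label{thm:explore}
If $\gamma(\bG)\le\Gamma$ for all $\bG\in\calG$, then under every prior the Bayes regret of Algorithm~\ref{alg:explore} is $O(\kappa(\kappa+\log\Gamma)\Gamma)$.
\end{theorem}

We need this only for $\Gamma<K^2$, since Theorem~\ref{thm:TS} covers larger values through \eqref{eq:basic}. Doubling $\Gamma$ then gives Theorem~\ref{thm:informed}.

\section{Discussions}

\subsection{Comparison with the sum of independence numbers}

For some natural sequences, $\beta(\bG)$ is close to $\sum_t\alpha(G_t)$. If only $d$ distinct graphs occur, using the rounds of the best one gives $\beta(\bG)\ge\sum_t\alpha(G_t)/d$.

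If every $G_t$ is a disjoint union of cliques, then $\beta(\bG)\ge\sum_t\alpha(G_t)/(2e\log_2(2K))$. To see this, draw $k$ uniformly from $[\lfloor\log_2(2K)\rfloor]$ and keep each action independently with probability $2^{-k}$. Let $I_t$ consist of the kept actions whose clique in $G_t$ has no other kept member. This family is ordered, and given $k$, a clique of size in $[2^{k-1},2^k)$ contributes to it with probability at least $1/(2e)$.

In general the two quantities are far apart. The next two examples, together with Theorems~\ref{thm:lower} and \ref{thm:uninformed}, prove Corollary~\ref{cor:sep}.

\begin{example}[Isomorphic graphs]
Identify $[K]$ with $\mathbb F_2^d$. For $v\ne0$, let $G^v$ be the undirected graph in which two distinct actions are non-adjacent exactly when both lie in the hyperplane $v^\perp$. These graphs are isomorphic and have independence number $K/2$. A constant sequence of them has $\beta=KT/2$.

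Now let $\bG$ cycle through all $K-1$ graphs. Take an ordered family and put $S_t=\bigcup_{t'\ge t}I_{t'}$. If $G_t=G^v$ and $|I_t|\ge2$, then \eqref{eq:ordered} forces $S_t\subseteq v^\perp$. A nonempty set $S$ is orthogonal to at most $K/|S|-1$ nonzero vectors. Hence a cycle during which $S_t$ stays equal to $S$ contributes at most $(K-1)+|S|(K/|S|-1)\le2(K-1)$ to the size. The nested sets $S_t$ change during at most $K$ cycles, each of which contributes at most $K^2$. Therefore $\beta(\bG)\le2T+K^3\le3T$.
\end{example}

\begin{example}[Time reversal]
Let $k=\sqrt K$, and split the actions into groups $V_1,\dots,V_k$ of size $k$. In the undirected graph $G^{(c)}$, two distinct actions are non-adjacent exactly when one lies in $V_c$ and the other in $V_c\cup\dots\cup V_k$. Present $G^{(1)},\dots,G^{(k)}$ in this order, each for a period of $T/k$ rounds. Taking $I_t=V_c$ in the period of $G^{(c)}$ gives an ordered family, so $\beta\ge kT$.

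Consider the reverse order. The complement of $V_c$ is a clique of $G^{(c)}$, so each $I_t$ has at most one action outside the group of the current period. In $G^{(c)}$, the groups of all later periods are now completely joined to $V_c$. By \eqref{eq:ordered}, the sets $I_t$ can therefore meet the current group in at most one period. Hence $\beta\le T+k\cdot T/k=2T$.
\end{example}

\subsection{Gap between the informed and uninformed settings}\label{sec:gap}

The second claim of Corollary~\ref{cor:long} needs some condition on the horizon. Let $K=T$, and let $G_t$ consist of the self-loops and of edges from one action $w_t$ to all others. Every ordered family has $m=\max_t|I_t|\le n$ and $s\le mT$. So $\gamma(\bG)\le\max_n\min\{\sqrt{nT},T/n\}\le T^{2/3}$, and the informed policy has regret $\widetilde O(T^{2/3})$.

In contrast, every uninformed policy has linear regret on one of these sequences. Draw the $w_t$ independently and uniformly. Under $P_0$ let all losses be independent $\Bern(1/2)$ variables, and under $P_i$ lower the mean of action $i$ to $1/4$. The learner plays $w_t$ with probability $1/K$, and so observes at most two losses per round on average. By the chain rule, the laws of the history satisfy $\frac1K\sum_i\KL(P_0\|P_i)\le\log(4/3)$. Pinsker's and Jensen's inequalities give $\frac1K\sum_iP_i(a_t=i)\le1/K+0.38\le0.88$ for every $t$. The average regret is thus at least $0.03\,T$.

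\subsection{Other open problems}

\paragraph{Efficient policies.} Lemma~\ref{lem:minimax} solves a very large game. We do not know whether a polynomial-time policy can achieve $\widetilde O(\sqrt{\beta(\bG)})$. Such a policy would not have to compute $\beta(\bG)$, just as the algorithms for a fixed graph do not have to compute $\alpha(G)$.

\paragraph{Logarithmic factors.} Our bounds differ by $O(\log^{3/2}K)$ for $T\ge K^4$ and by $O(\log^2K)$ in general. Some gap is unavoidable for a formula in $\beta$ alone, since complete graphs have $\beta=T$ and minimax regret of order $\sqrt{T\log K}$.

\paragraph{Graphs without self-loops.} As in \cite{MS11,ACGM13,ACG17}, our learner always sees its own loss. We have not treated sequences that mix the observability classes of \cite{ACDK15}.

\begin{thebibliography}{99}\small

\bibitem{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

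\bibitem{ACG17} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM Journal on Computing}, 46(6), 2017.

\bibitem{ACGM13} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. From bandits to experts: A tale of domination and independence. In \emph{NeurIPS}, 2013.

\bibitem{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem{CHLZ21} H.~Chen, Z.~Huang, S.~Li, and C.~Zhang. Understanding bandits with graph feedback. In \emph{NeurIPS}, 2021.

\bibitem{CHK16} A.~Cohen, T.~Hazan, and T.~Koren. Online learning with feedback graphs without the graphs. In \emph{ICML}, 2016.

\bibitem{Dir26} \emph{The direction of feedback can determine online learnability}. Preprint, arXiv:2612.33697, 2026.

\bibitem{EECC23} K.~Eldowa, E.~Esposito, T.~Cesari, and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.

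\bibitem{EFHC22} E.~Esposito, F.~Fusco, D.~van der Hoeven, and N.~Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. In \emph{NeurIPS}, 2022.

\bibitem{GS24} K.~Gatmiry and J.~Schneider. Adversarial online learning with temporal feedback graphs. In \emph{COLT}, 2024.

\bibitem{KC23} T.~Koc\'ak and A.~Carpentier. Online learning with feedback graphs: The true shape of regret. In \emph{ICML}, 2023.

\bibitem{KNVM14} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem{LS19} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{LZS18} F.~Liu, Z.~Zheng, and N.~Shroff. Analysis of Thompson sampling for graphical bandits without the graphs. In \emph{UAI}, 2018.

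\bibitem{LTZZ23} H.~Luo, H.~Tong, M.~Zhang, and Y.~Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. In \emph{ALT}, 2023.

\bibitem{MS11} S.~Mannor and O.~Shamir. From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem{RV16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{TDD17} A.~Tossou, C.~Dimitrakakis, and D.~Dubhashi. Thompson sampling for stochastic bandits with graph feedback. In \emph{AAAI}, 2017.

\bibitem{WHZ24} Y.~Wen, Y.~Han, and Z.~Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. arXiv:2402.18591, 2024.

\bibitem{ZL19} J.~Zimmert and T.~Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In \emph{NeurIPS}, 2019.

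\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Both facts below are standard; see, e.g., \cite{LS20}.

\begin{lemma}[Bretagnolle--Huber inequality]\label{lem:BH}
For probability measures $P,Q$ on the same space and any event $E$, we have $P(E)+Q(E^c)\ge\frac12\exp(-\KL(P\|Q))$.
\end{lemma}

\begin{lemma}[Maximal inequality]\label{lem:max}
If $(X_t)$ is a nonnegative $(\calH_t)$-martingale and $x>0$, then $\bP(\sup_{t'\ge t}X_{t'}\ge x\mid\calH_t)\le\min\{1,X_t/x\}$.
\end{lemma}

\section{Deferred Proof for the Lower Bound}\label{app:lower}

Fix a policy $\pi$ and write $r=\reg(\pi;\bG)$. Let $\bI$ attain $\gamma=\gamma(\bG)$, with size $s$, support $n$ and congestion $m$. We show that $r\ge\gamma/80$.

\paragraph{Small families.} Suppose that $s<4T$. Let the $\ell_t(1)$ be independent fair bits, let $\ell_t(2)=1-\ell_t(1)$, and give all other actions loss $1$. The learner's expected loss is at least $T/2$. The best action has loss $(T-|X|)/2$, where $X$ is a sum of $T$ independent signs. H\"older's inequality gives $\bE|X|\ge(\bE X^2)^{3/2}/(\bE X^4)^{1/2}\ge\sqrt{T/3}$. Hence $r\ge\sqrt{T/12}\ge\sqrt{s/48}\ge\gamma/7$. From now on, assume that $s\ge4T$.

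\paragraph{The environments.} Let $N_i=|\{t:i\in I_t\}|$, and fix an action $o$ in the last nonempty set of $\bI$. Define
\[
J=\Big\{i\ne o:N_i\ge\frac s{2n}\Big\},\qquad J_t=I_t\cap J,\qquad S_t=\{o\}\cup\bigcup_{t'\ge t}I_{t'} .
\]
Put $R=\gamma/8$, and $\varepsilon_i=R/N_i$ for $i\in J$. Since $N_o\le T\le s/4$, $\gamma^2\le s$ and $\gamma\le s/(nm)$, we have
\begin{equation}\label{eq:params}
\sum_{i\in J}N_i\ge s-\frac s4-\frac s2\ge16R^2,\qquad \varepsilon_i\le\frac{2nR}{s}\le\frac1{4m}.
\end{equation}
If $J_t\neq\varnothing$, then $o\in\bigcup_{t'\ge t}I_{t'}$. So \eqref{eq:ordered} gives
\begin{equation}\label{eq:isolated}
\Nin_t(i)\cap S_t=\{i\}\qquad\text{for all }i\in J_t .
\end{equation}

Under $P_0$, the losses are independent Bernoulli variables with means
\[
\mu_t(a)=\begin{cases}\frac12+\varepsilon_a&\text{if }a\in J_t,\\ \frac12&\text{if }a\in S_t\setminus J_t,\\ 1&\text{if }a\notin S_t.\end{cases}
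\]
For $i\in J$, let $\tau_i$ be the last round with $i\in J_t$. The environment $P_i$ differs from $P_0$ in two ways. The mean of $\ell_t(i)$ is $\frac12-\varepsilon_i$ whenever $i\in J_t$, and all losses are zero after round $\tau_i$. In each environment, the expected regret against any fixed action is at most $r$. Define the counts
\[
A_i=\sum_{t:\,i\in J_t}\indic\{a_t=i\},\qquad
O_i=\sum_{t:\,i\in J_t}\indic\{a_t\notin S_t,\ a_t\to_t i\},\qquad
A_{\rm out}=\sum_{t=1}^T\indic\{a_t\notin S_t\}.
\]

\paragraph{Some alternative is hard to detect.} An action observes at most $m$ members of $J_t$, so $\sum_{i\in J}O_i\le mA_{\rm out}$. Under $P_0$, action $o$ has mean loss $\frac12$ in every round. The regret against $o$ and \eqref{eq:params} therefore give
\begin{equation}\label{eq:null}
r\ge\bE_0\Big[\sum_{i\in J}\varepsilon_iA_i+\frac12A_{\rm out}\Big]\ge\sum_{i\in J}\varepsilon_i\,\bE_0[A_i+O_i].
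\end{equation}
Let $D_i$ be the divergence $\KL(P_0\|P_i)$ between the laws of the history of the first $\tau_i$ rounds. In these rounds, the environments differ only in $\ell_t(i)$ for $i\in J_t$. By \eqref{eq:isolated}, exactly $A_i+O_i$ of these entries are observed. For $\varepsilon\le\frac14$,
\[
\KL\big(\Bern(\tfrac12+\varepsilon)\,\|\,\Bern(\tfrac12-\varepsilon)\big)=2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2 .
\]
The chain rule gives $D_i\le16\varepsilon_i^2\,\bE_0[A_i+O_i]$. Using $N_i\varepsilon_i=R$ and \eqref{eq:null}, we get $\sum_{i\in J}N_iD_i\le16Rr$. By \eqref{eq:params}, some $i\in J$ has $D_i\le r/R$.

\paragraph{Conclusion.} Fix this $i$, and let $E=\{A_i\ge N_i/2\}$, an event determined by the first $\tau_i$ rounds. By \eqref{eq:null}, $r\ge\frac R2P_0(E)$. We have $i\in S_t$ for all $t\le\tau_i$, so under $P_i$ action $i$ has the smallest mean loss in every round. When $i\in J_t$, every other action is worse by at least $\varepsilon_i$. Hence $r\ge\varepsilon_i\bE_i[N_i-A_i]\ge\frac R2P_i(E^c)$. Adding the two bounds and applying Lemma~\ref{lem:BH} yields
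\[
\frac rR\ge\frac18\exp\Big(-\frac rR\Big).
\]
Since $e^{-1/10}/8>1/10$, this forces $r\ge R/10=\gamma/80$. The second claim of Theorem~\ref{thm:lower} follows from \eqref{eq:basic}. \qed

\section{Deferred Proofs for the Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:game}}

Let $\lambda=8\kappa\theta$. Let $U_1,\dots,U_K$ be uniform on $(0,1)$, independent of each other and of the play. For $t\le\tau$, define
\begin{align*}
S_t&=\Big\{j:\sup_{t'\ge t}p_{t'}(j)\ge\lambda U_j\Big\},\qquad C_t=\{i:z_t(i)\ge\lambda U_i\},\\
I_t&=\big\{i\in C_t:\ j\notto_t i\text{ for all }j\in S_t\setminus\{i\}\big\}.
\end{align*}
Since $z_t\le p_t$, we have $I_{t'}\subseteq C_{t'}\subseteq S_{t'}\subseteq S_t$ for $t\le t'\le\tau$. So in every outcome, $(I_1,\dots,I_\tau)$ is an ordered family for the realized sequence $\bG$.

All conditional statements below are on the event $\{t\le\tau\}\in\calH_t$. By Lemma~\ref{lem:max}, splitting the integral at $1/(8K)$,
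\begin{equation}\label{eq:alive}
\bP(j\in S_t\mid\calH_t)\le\int_0^1\min\Big\{1,\frac{p_t(j)}{\lambda x}\Big\}\,\mathrm dx\le\frac1{8K}+\frac{\kappa\,p_t(j)}{\lambda}=\frac1{8K}+\frac{p_t(j)}{8\theta}.
\end{equation}
For $i\ne j$, the same bound holds if we also condition on $U_i$.

Fix $i$ with $z_t(i)>0$. The self-loop at $i$ gives $z_t(i)\le p_t(i)\le Q_t(i)\le\theta\le\lambda$, so $\bP(i\in C_t\mid\calH_t)=z_t(i)/\lambda$. The event $\{i\in C_t\}$ is determined by $\calH_t$ and $U_i$, and the set $\Nin_t(i)$ is determined by $\calH_t$. Summing \eqref{eq:alive} over $j\in\Nin_t(i)\setminus\{i\}$ gives
\begin{equation}\label{eq:blocked}
\bP\big(j\to_t i\text{ for some }j\in S_t\setminus\{i\}\ \big|\ \calH_t,U_i\big)\le\frac18+\frac{Q_t(i)}{8\theta}\le\frac14 .
\end{equation}

\paragraph{Part (a).} By \eqref{eq:blocked}, $\bP(i\in I_t\mid\calH_t)\ge\frac34z_t(i)/\lambda$. Summing over $i$ and $t$,
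\[
\bE\sum_{t\le\tau}|z_t|\le\frac{4\lambda}3\,\bE\sum_{t\le\tau}|I_t|\le\frac{4\lambda}3B\le11\kappa\theta B .
\]

\paragraph{Part (b).} Let $m_0=\theta\Gamma+2\kappa$. Put $I_t'=I_t$ if $|\Nout_t(a)\cap C_t|\le m_0$ for all $a$, and $I_t'=\varnothing$ otherwise. Then $(I'_t)$ is an ordered family with support at most $|S_1|$ and congestion at most $m_0$. As $\gamma(\bG)\le\Gamma$, the definition \eqref{eq:beta} gives
\begin{equation}\label{eq:sizebound}
\sum_{t\le\tau}|I_t'|\le\max\{\Gamma^2,\ \Gamma m_0|S_1|\}\le\Gamma^2+\Gamma m_0|S_1| .
\end{equation}
Summing \eqref{eq:alive} over all $j$ gives $\bE|S_1|\le\frac18+\frac1{8\theta}\le\frac1{4\theta}$.

Fix $i$ with $z_t(i)>0$, and condition on $\calH_t$ and $U_i$. For each $a$, the count $Y_a=|(\Nout_t(a)\cap C_t)\setminus\{i\}|$ is a sum of independent Bernoulli variables, with mean at most $\theta^2\Gamma/\lambda\le\theta\Gamma/2$. The conditional mean of $e^{Y_a}$ is therefore at most $\exp((e-1)\theta\Gamma/2)\le e^{\theta\Gamma}$. By Markov's inequality, $Y_a\ge\theta\Gamma+\kappa$ with probability at most $e^{-\kappa}=1/(8K)$. So with conditional probability at least $7/8$, every $a$ satisfies $|\Nout_t(a)\cap C_t|\le Y_a+1\le m_0$.

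Together with \eqref{eq:blocked}, this gives $\bP(i\in I'_t\mid\calH_t)\ge\frac12z_t(i)/\lambda$. Summing and using \eqref{eq:sizebound},
\[
\bE\sum_{t\le\tau}|z_t|\le2\lambda\Big(\Gamma^2+\frac{\Gamma m_0}{4\theta}\Big)=20\kappa\theta\Gamma^2+8\kappa^2\Gamma ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:minimax}}

With binary losses and bounded length, there are finitely many instances and finitely many deterministic policies of the given type. A randomized policy is a mixture of deterministic ones. By von Neumann's minimax theorem, some mixture has expected regret at most $V$ on every instance.

For losses in $[0,1]$, run this mixture after replacing each observed loss $\ell_t(i)$ by an independent bit $\tilde\ell_t(i)\sim\Bern(\ell_t(i))$. This is equivalent to drawing the whole binary table $\tilde\ell$ in advance. Hence $\bE\sum_t(\tilde\ell_t(a_t)-\tilde\ell_t(i))\le V$ for every $i$. Since $a_t$ is independent of $\tilde\ell_t$, the left-hand side equals $\bE\sum_t(\ell_t(a_t)-\ell_t(i))$. \qed

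\subsection{Proof of Lemma~\ref{lem:info}}

Note that $b\le1/\log16<1/2$. The potential $\Phi(x)=\sum_ix(i)^{1-b}$ takes values in $[1,K^b]\subseteq[1,e]$ on probability vectors. Consider one step, from $x$ to $y$, of the martingale $p_1^-,p_1,p_2^-,\dots$, and let $\bE'$ denote expectation given the information before the step. For $x(i)>0$, put $\rho_i=y(i)/x(i)$, so that $\bE'\rho_i=1$. Coordinates with $x(i)=0$ remain zero. The weighted AM--GM inequality gives $\rho^{1-b}\le(1-2b)\rho+2b\sqrt\rho$, and therefore
\[
\Phi(x)-\bE'\Phi(y)\ge2b\sum_ix(i)^{1-b}\big(1-\bE'\sqrt{\rho_i}\big)=b\sum_ix(i)^{1-b}\,\bE'(\sqrt{\rho_i}-1)^2 .
\]
By telescoping, the expected total of $\sum_ix(i)^{1-b}\bE'(\sqrt{\rho_i}-1)^2$ over all steps is at most $(e-1)/b\le2\kappa$. It remains to bound this nonnegative quantity from below for the two steps of a round $t\le\tau$.

For the step from $p_t^-$ to $p_t$, it is at least $\bE'h_t^2$, because $x(i)^{1-b}\ge x(i)$.

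For the step from $p_t$ to $p_{t+1}^-$, consider the laws of the newly revealed information under $\bP(\cdot\mid\calH_t,a^\star=i)$ and under $\bP(\cdot\mid\calH_t)$. By Bayes' rule their likelihood ratio is $\rho_i$, so their squared Hellinger distance is $\bE'(\sqrt{\rho_i}-1)^2$. This distance can only decrease if we retain just the pair $(a_t,\ell_t(i)\indic\{a_t\to_t i\})$. Under both laws, $a_t$ has distribution $q_t$ and is independent of the bit $\ell_t(i)$. The two laws of this bit are at total variation distance $\delta_t(i)$. Since $\TV\le\Hel$, we obtain $\bE'(\sqrt{\rho_i}-1)^2\ge q_t(\Nin_t(i))\,\delta_t(i)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:TS}}

Call $i$ \emph{regular} in round $t$ if $Q_t(i)\le4q_t(\Nin_t(i))$. Recall that $q_t=p_t^-$. If $i$ is not regular, the triangle inequality for the Euclidean norm gives
\[
h_t\ge\sqrt{Q_t(i)}-\sqrt{q_t(\Nin_t(i))}\ge\tfrac12\sqrt{Q_t(i)},
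\]
so $p_t(i)\le Q_t(i)\le4h_t^2$. Also $\TV(q_t,p_t)\le h_t$. By \eqref{eq:oneround}, the Bayes regret is at most
\begin{equation}\label{eq:three}
\bE\sum_{t\le\tau}h_t+4K\,\bE\sum_{t\le\tau}h_t^2+\bE\sum_{t\le\tau}\ \sum_{i\text{ regular}}p_t(i)\delta_t(i).
\end{equation}
We have $\tau\le B$ by \eqref{eq:basic}. By Lemma~\ref{lem:info} and the Cauchy--Schwarz inequality, the first two terms are at most $\sqrt{2\kappa B}$ and $8\kappa K$, and the third is at most
\[
\left(\bE\sum_{t\le\tau}\sum_i\frac{p_t(i)^{1+b}}{Q_t(i)}\right)^{1/2}
\left(\bE\sum_{t\le\tau}\ \sum_{i\text{ regular}}p_t(i)^{1-b}Q_t(i)\delta_t(i)^2\right)^{1/2}.
\]
By regularity and Lemma~\ref{lem:info}, the second factor is at most $\sqrt{8\kappa}$.

For the first factor, let $\theta_k=2^{-k}$. If $Q_t(i)\in(\theta_k/2,\theta_k]$, then $p_t(i)^b/Q_t(i)\le2\theta_k^{b-1}$. Apply Lemma~\ref{lem:game}(a) at level $\theta_k$ with $z_t(i)=p_t(i)\indic\{Q_t(i)\le\theta_k\}$. Using $1-2^{-b}\ge b/2$, we get
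\[
\bE\sum_{t\le\tau}\sum_i\frac{p_t(i)^{1+b}}{Q_t(i)}\le\sum_{k\ge0}2\theta_k^{b-1}\cdot11\kappa\theta_kB=\frac{22\kappa B}{1-2^{-b}}\le44\kappa^2B .
\]
Thus \eqref{eq:three} is at most $\sqrt{2\kappa B}+8\kappa K+\sqrt{352\kappa^3B}\le20\kappa^{3/2}\sqrt B+8\kappa K$. \qed

\subsection{Proof of Theorem~\ref{thm:explore}}

\paragraph{One round.} We claim that for $t\le\tau$,
\begin{equation}\label{eq:round}
\bE[\ell_t(a_t)-\ell_t(a^\star)\mid\calH_t]\le\frac2\Gamma+8\sum_{\theta\in\Lambda}v_t^\theta+\frac\Gamma2\sum_ip_t(i)\,q_t(\Nin_t(i))\,\delta_t(i)^2 .
\end{equation}
If $|u_t|\ge1$, this holds because $\sum_\theta v_t^\theta\ge|u_t|\ge1$. Suppose that $|u_t|<1$. For $p_t(i)>0$, put $W_i=Q_t(i)+u_t(\Nin_t(i))$, so that $0<W_i\le2q_t(\Nin_t(i))$. We have $\delta_t(i)\le1$, and $\delta_t(i)\le1/(\Gamma W_i)+\Gamma W_i\delta_t(i)^2/4$ by the AM--GM inequality. Hence
\begin{equation}\label{eq:amgm}
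\delta_t(i)\le\min\Big\{1,\frac1{\Gamma W_i}\Big\}+\frac\Gamma2\,q_t(\Nin_t(i))\,\delta_t(i)^2 .
\end{equation}
If $W_i>\frac12$, the minimum is at most $2/\Gamma$. Otherwise, let $\theta$ be the smallest element of $\Lambda$ with $\theta\ge2W_i$. Then $Q_t(i)\le\theta$ and $u_t^\theta(\Nin_t(i))\le\theta/2$. Moreover, either $\theta=1/\Gamma$ or $\theta<4W_i$. In both cases,
\[
\min\Big\{1,\frac1{\Gamma W_i}\Big\}\le\frac4{\theta\Gamma}\le\frac8{\theta\Gamma}\Big(1-\frac{u_t^\theta(\Nin_t(i))}\theta\Big)_+ .
\]
Multiplying by $p_t(i)$, summing over $i$ and comparing with \eqref{eq:primal},
\[
\sum_ip_t(i)\min\Big\{1,\frac1{\Gamma W_i}\Big\}\le\frac2\Gamma+8\sum_{\theta\in\Lambda}\big(v_t^\theta-|u_t^\theta|\big).
\]
Since $\TV(q_t,p_t)\le|u_t|=\sum_\theta|u_t^\theta|$, the claim follows from \eqref{eq:oneround} and \eqref{eq:amgm}.

\paragraph{Duality.} Let $Z$ be the box of vectors with $0\le z(i)\le p_t(i)\indic\{Q_t(i)\le\theta\}$. Writing each positive part in \eqref{eq:primal} as a maximum and applying linear programming duality,
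\begin{align*}
v_t^\theta&=\min_{u\ge0}\ \max_{z\in Z}\left\{\frac{|z|}{\theta\Gamma}+\sum_au(a)\Big(1-\frac{z(\Nout_t(a))}{\theta^2\Gamma}\Big)\right\}\\
&=\max\left\{\frac{|z|}{\theta\Gamma}:\ z\in Z,\ z(\Nout_t(a))\le\theta^2\Gamma\text{ for all }a\right\}.
\end{align*}
Choose a maximizer $z_t$ as a function of $(p_t,G_t)$. Lemma~\ref{lem:game}(b) applies to these vectors and gives
\[
\bE\sum_{t\le\tau}v_t^\theta\le20\kappa\Gamma+\frac{8\kappa^2}{\theta}.
\]

\paragraph{Summation.} We have $|\Lambda|=1+\log_2\Gamma$ and $\sum_{\theta\in\Lambda}1/\theta\le2\Gamma$. Also $\tau\le\Gamma^2$ by \eqref{eq:basic}. Sum \eqref{eq:round} over $t$, and bound its last term by Lemma~\ref{lem:info}, using $p_t(i)\le p_t(i)^{1-b}$. The Bayes regret is at most
\[
2\Gamma+160\kappa\Gamma(1+\log_2\Gamma)+128\kappa^2\Gamma+\kappa\Gamma,
\]
which is $O(\kappa(\kappa+\log\Gamma)\Gamma)$. \qed

\subsection{Proof of Theorems~\ref{thm:uninformed} and \ref{thm:informed}}

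An ordered family for a block of consecutive rounds extends to the whole sequence by empty sets. So the values of $\beta$ and $\gamma$ on a block are at most $\beta(\bG)$ and $\gamma(\bG)$. Both policies below run in epochs $k=0,1,\dots$ whose boundaries depend only on the graphs, and are therefore deterministic. The regret against a fixed action is the sum of the regrets against it in the epochs.

\paragraph{Theorem~\ref{thm:uninformed}.} Let $B_k=4^kK^2$. By \eqref{eq:basic}, only finitely many sequences have $\beta\le B_k$. Theorem~\ref{thm:TS} and Lemma~\ref{lem:minimax} give an uninformed policy $\pi_k$ with regret at most $28\kappa^{3/2}\sqrt{B_k}$ on each of them. Let it play action $1$ on any history where it is undefined.

Epoch $k$ runs a fresh copy of $\pi_k$. It ends after the first round in which the graphs of the epoch have $\beta>B_k$. Apart from that round, the epoch is empty or is a sequence covered by the guarantee of $\pi_k$. Its regret is thus at most $28\kappa^{3/2}\sqrt{B_k}+1$. An epoch $k\ge1$ starts only if $B_{k-1}<\beta(\bG)$. Summing the geometric series gives regret $O(\kappa^{3/2}(\sqrt{\beta(\bG)}+K))$.

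\paragraph{Theorem~\ref{thm:informed}.} Let $\Gamma_k=2^k$. By \eqref{eq:basic}, only finitely many sequences have $\gamma\le\Gamma_k$. We claim that some informed policy $\pi'_k$ has regret $O(\kappa^2\Gamma_k)$ on each of them. If $\Gamma_k<K^2$, this follows from Theorem~\ref{thm:explore} and Lemma~\ref{lem:minimax}. If $\Gamma_k\ge K^2$, then \eqref{eq:basic} shows that these sequences have $\beta\le\max\{K^4,\gamma^2\}\le\Gamma_k^2$, and the claim follows from Theorem~\ref{thm:TS} and Lemma~\ref{lem:minimax}.

Epoch $k$ runs a fresh copy of $\pi'_k$. If adding the newly revealed graph to the epoch would make its value of $\gamma$ exceed $\Gamma_k$, that round opens epoch $k+1$ instead. A single graph has $\gamma=1$, so every epoch $k$ has $\gamma\le\Gamma_k$. An epoch $k\ge1$ starts only if $\Gamma_{k-1}<\gamma(\bG)$. The total regret is therefore $O(\kappa^2\gamma(\bG))$. Together with Theorem~\ref{thm:lower}, this gives $\reg^\star(\bG)=\widetilde\Theta(\gamma(\bG))$. \qed

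\end{document}
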